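# The Exact Maximum of the Missing Mass Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the variance of the missing mass can be for $n$ independent draws from $m$ symbols. For every $n\ge30$ and every $2\le m\le\infty$, each maximizing distribution is either uniform or consists of $m-1$ equal atoms and one heavier atom. This gives an exact formula for the maximum, and an asymptotic formula with relative error $O(1/n)$ uniformly in $m$. We also locate the change between the two shapes to within $O(1)$ symbols. The results correct and sharpen the main theorem of Skorski (2021).

## I. Introduction

### A. Background

Draw $X_1,\dots,X_n$ independently from a distribution $p$ on an alphabet of size $m$, where $m=\infty$ is allowed. The missing mass

$$M_0=\sum_s p_s\,\mathbb I(s\notin\{X_1,\dots,X_n\})$$

is the probability that the next draw is new. Its study goes back to Good and Turing [1]. Our subject is

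$$V^*(n,m)=\sup_p\mathbf{Var}[M_0].$$

Skorski [2] asked for this quantity with relative error $o(1)$ for all alphabet sizes, since it limits what distribution-free concentration inequalities can achieve.

### B. Related Work

The closest work is [2]. Its main theorem states that $V^*(n,m)=\alpha/n+O(n^{-2})$, where $\alpha$ solves a two-variable program and equals $0.477\ldots$ for large alphabets. It also proposes a mixture of a uniform distribution and a point mass as the maximizer. The stated value is incorrect, as Section II-A explains. Moreover, an error of $O(n^{-2})$ cannot identify an exact maximizer, and for bounded $m$ it is as large as the answer. We take from [2] the candidate shape and the idea of relaxing the total-mass constraint, but we use none of its results.

Berend and Kontorovich [3, Thm. 5] solved the corresponding problem for the *mean* of $M_0$. Their maximizers also have one heavy atom, and their threshold also has a square-root correction. Like them, we use first- and second-order optimality conditions. The mean is a sum of one-variable terms, whereas the variance couples all pairs of atoms, so new estimates are needed.

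Concentration bounds [4]–[6] control the variance only up to a constant factor, as does the recent extension to Markov chains [7]. Worst-case results for the Good–Turing estimator [8], [9] concern a different functional.

### C. Summary of Contribution

- The exact maximal variance and the shape of all maximizers, for every $n\ge30$ and every $m$.
- A formula with relative error $O(1/n)$, uniform in $m$. This settles the question of [2], including bounded alphabets.
- Two phase transitions in the alphabet size, each located to within $O(1)$ symbols.

## II. Results

### A. Variance Formula

Define

$$A(x)=x^2(1-x)^n\big(1-(1-x)^n\big),\qquad K(x,y)=xy\big[(1-x)^n(1-y)^n-(1-x-y)^n\big].$$

We start from a standard occupancy computation.

**Theorem 1 (Variance).** *The variance of $M_0$ equals*

$$V(p)=\sum_sA(p_s)-\sum_{s\ne s'}K(p_s,p_{s'}).\tag{1}$$

*Uniformly in $p$,*

$$V(p)=\sum_sp_s^2e^{-np_s}(1-e^{-np_s})-n\Big(\sum_sp_s^2e^{-np_s}\Big)^2+O(n^{-2}).$$

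In [2] the factor $1-(1-p_s)^n$ is replaced by $np_s$. This causes an error of order $n^{-1}$, not $n^{-2}$. Indeed, (1) gives $V(p)\le\max_x x(1-x)^n<0.368/n$, which already excludes $0.477/n$.

### B. Exact Extreme Distributions

Put $f(x)=A(x)+K(x,x)=x^2[(1-x)^n-(1-2x)^n]$ and

$$W_k(y)=kf(y)-k^2K(y,y),\qquad U(y)=W_{1/y}(y)=y(1-y)^n+(1-y)(1-2y)^n-(1-y)^{2n}.$$

The uniform distribution on $k$ symbols has variance $U(1/k)$. The distribution with $m-1$ atoms equal to $y$ and one atom $q=1-(m-1)y$ has variance

$$D_m(y)=W_{m-1}(y)+A(q)-2(m-1)K(y,q).$$

**Theorem 2 (Exact maximum).** *Let $n\ge30$ and $2\le m\le\infty$. The supremum $V^*(n,m)$ is attained, and every maximizer has one of two forms:*

- *(U) it is uniform on $k\le m$ symbols, with $n/7<k<n$;*
- *(D) it has $m-1$ atoms equal to some $y\in(\frac2{n-1},\frac7n)$, and one atom $q>y$.*

*Form (D) occurs only if $m<(n-1)/2$. Consequently*

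$$V^*(n,m)=\max\Big\{\max_{2\le k\le\min(m,n)}U(1/k),\ \max_{0\le y\le1/m}D_m(y)\Big\},$$

*where the second term is omitted when $m\ge(n-1)/2$.*

Some restriction on $n$ is necessary: for $n=1$, every uniform distribution has variance zero.

### C. Extreme Value and Phase Transitions

Let $\gamma(c)=c^2e^{-c}$ and

$$F(b,c)=b\gamma(c)(1-e^{-c})-b^2\gamma(c)^2,\qquad u(c)=F(1/c,c)=ce^{-c}-c(1+c)e^{-2c}.$$

For $0\le b\le\frac12$, let $c(b)$ be the unique root in $(2,3)$ of

$$R(b,c)=(2-c)\big(1-2b\gamma(c)\big)+2(c-1)e^{-c}.$$

Let $c_1=2.4376\ldots$ solve $(c-2)(e^c-2c)=2(c-1)$, and let $c_2=1.9375\ldots$ solve $(c-1)e^c=2c^2-1$. Set $b_1=1/c_1=0.4102\ldots$ and $b_2=1/c_2=0.5161\ldots$.

**Theorem 3 (Extreme value).** *Uniformly in $2\le m\le\infty$,*

$$V^*(n,m)=\frac{1+O(1/n)}{n}\,\alpha\Big(\frac{m-1}n\Big),\qquad
\alpha(b)=\begin{cases}F(b,c(b)),&b\le b_1,\\ u(1/b),&b_1\le b\le b_2,\\ u(c_2)=0.1610\ldots,&b\ge b_2.\end{cases}$$

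In particular, $V^*(n,m)\sim0.477\ldots(m-1)/n^2$ when $m=o(n)$.

To describe the transitions, evaluate the derivatives of $F$ at $(b_1,c_1)$ and set

$$\mu=\partial_bF,\qquad a=\tfrac12|\partial_c^2F|\,\big(c_1^2+c'(b_1)\big)^2,\qquad \kappa=\sqrt{\mu/a}=0.440\ldots$$

**Theorem 4 (Phase transitions).** *Let $m_1=b_1n-\kappa\sqrt n$ and $b=(m-1)/n$. There is an absolute constant $C_0$ such that, for all large $n$, every maximizer is as follows.*

1. *If $m\le m_1-C_0$, it has form (D), with $ny=c(b)+O(1/n)$ and $q=1-bc(b)+O(1/n)$.*
2. *If $m_1+C_0\le m\le b_2n-C_0$, it is uniform on all $m$ symbols.*
3. *If $m>b_2n-C_0$, it is uniform on $b_2n+O(1)$ symbols.*

The first transition is a jump. Just before the heavy atom disappears, its mass is about $1.19/\sqrt n$, while the other atoms have mass of order $1/n$.

### D. Application: The Cost of Ignoring Correlations

The variance factor of any sub-Gaussian or sub-gamma bound that holds for all distributions on $m$ symbols is at least $V^*(n,m)$. Replacing the occupancy indicators by independent ones, as in [4], [5], forces a factor of at least $\sup_p\sum_sA(p_s)$.

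For $m=\infty$ this supremum is asymptotic to $n^{-1}\max_c ce^{-c}(1-e^{-c})=0.260\ldots/n$, about $1.62$ times the true maximum. For $m=o(n)$ the largest atom contributes $o(n^{-2})$, so the supremum is asymptotic to $V^*(n,m)$.

## III. Preliminaries

Assume $n\ge30$. For $t\in[0,1)$ write

$$r=\frac t{1-t},\quad E=(1-t)^n,\quad \varphi=t^2E,\quad g=t^2(1-t)^{n-1},\quad d=(n+2)t-2,$$

and set $t_0=\frac{7}{4(n+2)}$ and $t_1=\frac3{n+2}$. Then $f(t)=\varphi(t)-\varphi(2t)/4$. With $z=(n+2)t$,

$$\varphi'=-t(1-t)^{n-1}d,\qquad \varphi''=(1-t)^{n-2}\Big[2-\tfrac{n+1}{n+2}\,z(4-z)\Big].\tag{2}$$

Since $t(1-t)^{n-1}$ peaks at $t=1/n$,

$$ng(t)\le\tfrac38t\ \text{ for all }t,\qquad ng(t)\le2e^{-2}t\ \text{ for }t\ge2/n.\tag{3}$$

We extend $V$ by (1) to nonnegative vectors of total mass at most one, and call their positive entries *atoms*. For such a vector define

$$T=n\sum_jg(p_j)\le\tfrac38,\qquad G(t)=f(t)-2\sum_jK(t,p_j).$$

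Then $\partial V/\partial p_i=G'(p_i)$. The *contribution* of an atom $x=p_i$ is the amount by which $V$ falls when that atom is deleted:

$$C(x)=A(x)-2\sum_{j\ne i}K(x,p_j)=G(x)+K(x,x).$$

We write $K_1$ and $K_{11}$ for derivatives of $K$ in its first argument.

**Lemma 1 (Covariance kernel).** *Let $x,y>0$ and $x+y\le1$. Then*

$$K(x,y)=ng(y)\int_0^1x^2(1-\sigma x)^{n-1}d\theta,\qquad \sigma=1+\theta r(y),\tag{4}$$

*and the following hold.*

- (a) $nx^2y^2(1-x-y)^{n-1}\le K\le ng(x)g(y)$.
- (b) $xK_1\le(2-(n-1)r(x))K$.
- (c) $-0.06x\le K_1/(ng(y))\le2x$. *If $x\ge t_1$, then* $K_1\ge ng(y)\varphi'(x)/(1-x)$.
- (d) *If $t_0\le x\le t_1$, then $g''(x)<0$ and* $K_{11}\ge ng(y)g''(x)$.

*Proof.* Integrating $ns^{n-1}$ from $1-x-y$ to $(1-x)(1-y)$ gives (4). Parts (a) and (b) follow from $1\le\sigma\le1/(1-y)$.

Next, $K_1=ng(y)\,x\int_0^1\rho(\sigma x)\,d\theta$, where $\rho(s)=(2-(n+1)s)(1-s)^{n-2}$. The function $\rho$ decreases from $2$ until $s=\frac3{n+1}$, where it equals $-(1-\frac3{n+1})^{n-2}\ge-0.06$. After that it increases to $0$. Hence $\rho(s)\ge-d(x)(1-x)^{n-2}$ for $s\ge x\ge t_1$, and (c) follows.

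Finally, $K_{11}=ng(y)\int_0^1g''(\sigma x)\,d\theta$, and

$$g''(s)=(1-s)^{n-3}[2-4ns+n(n+1)s^2],\qquad g'''(s)=-(n-1)(1-s)^{n-4}[6-6ns+n(n+1)s^2].$$

So $g''$ is negative on $[t_0,t_1]$, increasing on $[1.5/n,4/n]$, and nonnegative on $[4/n,1]$. This proves (d). ∎

**Lemma 2 (Single atoms).** *Let $x<1$ be an atom, let $\lambda=G'(x)$, and evaluate $r,E$ at $x$.*

- (a) *If $x\ge t_1$, then* $\varphi'(x)\le\lambda\le\varphi'(x)/200<0$.
- (b) $x\lambda\ge(2-(n-1)r)\,C(x)+x^2Er\,((n+1)E-1)$.
- (c) *If $C(x)\ge0$ and $x\le\frac2{n-1}$, then* $\lambda>0$.

*Proof.* We have $\lambda=A'(x)-2\sum_{j\ne i}K_1(x,p_j)$.

(a) Since $d\ge1$, differentiating $A=\varphi-x^2E^2$ gives $0\le A'-\varphi'\le4E|\varphi'|$. The other atoms have total mass at most $1-x$. Lemma 1(b,c) and (3) therefore give $0\le-2\sum_{j\neq i}K_1\le\frac34|\varphi'|$. Finally, $4E\le4e^{-45/16}<0.245$.

(b) Combine Lemma 1(b) with the identity $xA'=(2-(n-1)r)A+x^2Er((n+1)E-1)$.

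(c) Here $2-(n-1)r\ge-2r$ and $0\le C\le A$. So (b) gives $x\lambda\ge x^2Er((n+3)E-3)$. This is positive because $E\ge(27/29)^{30}>0.11$. ∎

The next lemma controls the solutions of $G'(t)=\lambda$. Regarding $t$ as a function of $r$, put

$$\omega(r)=\frac1{tE}=\frac{(1+r)^{n+1}}r,\qquad \chi(r)=\omega(r)\,G'(t).$$

**Lemma 3 (Shape of $G$).** *Consider only $t\le1-\max_jp_j$.*

- (a) $G''<0$ *on* $[t_0,t_1]$.
- (b) *If all atoms are at least $2/n$, then $G'\le\varphi'/6$ on* $[t_1,\frac13]$.
- (c) *If all atoms lie in $[2/n,\frac13]$, then $G'''>0$ at every zero of $G''$ in* $[t_1,\frac13]$.
- (d) *If all atoms are below $t_1$ and $\lambda>0$, then $\chi-\lambda\omega$ is strictly concave on* $(0,r(t_0)]$.

*Proof.* (a) By (2), $\varphi''(2t)\ge0$. Lemma 1(d) then gives $G''\le\varphi''-\frac34g''$. Put $v=(n-1)r\in[1,3]$ and $Q=4v-v^2-2\ge1$. Direct computation gives

$$-\varphi''=E\,[Q+r(4-v)],\qquad -g''=E(1+r)(Q+rv).$$

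Since $r\le3/29<1/9$,

$$\frac{Q+r(4-v)}{Q+rv}\ge\frac{1+r}{1+3r}>\frac34(1+r).$$

Hence $G''<0$.

(b) We have $f'=\varphi'+2t(1-2t)^{n-1}(d+1)$ and $T\le2e^{-2}$. Lemma 1(c) gives

$$G'\le-|\varphi'|\,\big[1-4e^{-2}(1+r)-4(1-r)^{n-1}\big].$$

The bracket is concave in $r$. It exceeds $0.18$ at both endpoints $r=\frac3{n-1}$ and $r=\frac12$.

For (c) and (d), differentiating (4) yields

$$\chi=\chi_0-2\sum_jng(p_j)\int_0^1(1+r)\,h_{\theta r(p_j)}(r)\,d\theta,$$

where

$$\chi_0=2-nr+2((n+1)r-1)(1-r)^{n-1},\qquad h_\varepsilon=(2-Br)L^{n-2},$$

with $L=1-\varepsilon r\in[0,1]$ and $B=n-1+(n+1)\varepsilon$. The derivatives we need are

$$\begin{aligned}
\chi_0''&=2n(n-1)(1-r)^{n-3}((n+1)r-3),\\
h'&=-BL^{n-2}-(n-2)\varepsilon(2-Br)L^{n-3},\\
h''&=2(n-2)\varepsilon BL^{n-3}+(n-2)(n-3)\varepsilon^2(2-Br)L^{n-4}.
\end{aligned}$$

(c) Here $\chi_0''\ge0$, $Br\ge3$ and $B\le n(1+r(p_j))$. Hence $((1+r)h)''\le2n\varepsilon B(1+2r)$. Integrating over $\theta$,

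$$\chi''\ge-2n(1+2r)\sum_jp_j\cdot n^2p_j^2(1-p_j)^{n-3}\ge-1.34\,n(1+2r),$$

because $n^2y^2(1-y)^{n-3}\le4e^{-2}(\frac n{n-3})^2<0.67$.

Part (b) gives $-\chi\ge d(1+r)/6$. Also, with $v=(n-1)r$,

$$\frac{\omega''}\omega=\frac{n(n-1)r^2-2v+2}{r^2(1+r)^2}\ge\frac{v^2-2v+2}{r^2(1+r)^2}\ge\frac{(n-1)^2}{2(1+r)^2}.$$

Moreover $(1+r)(1+2r)\le\frac32d$. Indeed, the left side is convex in $t$, the right side is linear, and the inequality holds at $t_1$ and at $\frac13$. Therefore

$$\chi''-\chi\,\frac{\omega''}\omega\ge(1+2r)\Big[\frac{(n-1)^2}{18}-1.34n\Big]>0.$$

At a zero of $G''$, the left side equals $\omega\,G'''\,(dt/dr)^2$.

(d) Here $r\le\frac7{4n+1}$, $\varepsilon\le\frac3{n-1}$ and $B\le n+3$, so $Br<2$. Thus $h''\ge0$ and $((1+r)h)''\ge2h'\ge-2(n+9)$. Also $(n+1)r<2$ and $(1-r)^{n-3}\ge e^{-2}$. It follows that

$$\chi''\le-2e^{-2}n(n-1)+\tfrac32(n+9)<0.$$

Since $\omega$ is convex, (d) follows. ∎

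**Lemma 4 (Equal atoms).**

- (a) *If $1/n\le y\le3/n$ and $0<k\le1/y$, then* $W_k''(y)\ge-0.7k$.
- (b) $U'<0$ *on* $[2/n,t_1]$.

*Proof.* (a) Use (2) and $(1-t)^{n-2}\le e^{-7z/8}$. They give

$$\varphi''(y)\ge-\max_{z\ge0}\,(4z-z^2-2)e^{-7z/8}>-\tfrac12,\qquad \varphi''(2y)\le\max_{z\ge2}\,(z-2)^2e^{-7z/8}<\tfrac18.$$

Hence $f''(y)\ge-0.625$.

Next, $K(y,y)=n\int_0^1y^4P^{n-1}d\theta$, where $P=1-2y+\theta y^2$ is log-concave in $y$. Put $\ell=-(n-1)yP'/P$. Log-concavity gives

$$(y^4P^{n-1})''\le y^2P^{n-1}(\ell-2)(\ell-6).$$

Here $2\le\ell\le\frac{2(n-1)y}{1-2y}\le7.5$, and $P^{n-1}\le e^{-2(n-1)y}\le e^{-0.8\ell}$. Since $kny^2\le3$,

$$k\,\frac{d^2}{dy^2}K(y,y)\le3\cdot5.5\cdot\max_{\ell\ge6}\,(\ell-6)e^{-0.8\ell}<0.07.$$

Combining the two bounds proves (a).

(b) Put $c=ny\ge2$ and $s=1+r\le32/29$, so that $nr=cs$. Then

$$U'/E^2=(1-nr)s^n+2ns\big[1-(1-r^2)^{n-1}\big]-(1-r^2)^n.$$

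The bound $\log s\ge2y/(2-y)$ gives $s^{n-1}\ge e^c$. With Bernoulli's inequality, we get

$$U'/E^2\le2c^2s^3-1-(cs-1)se^c.$$

The right side decreases in $c\ge2$, because $e^c>4s$. At $c=2$ it is convex in $s$, and it is negative at $s=1$ and at $s=32/29$. ∎

## IV. Proofs

### A. Proof of Theorem 1

A symbol $s$ is unseen with probability $(1-p_s)^n$. Two distinct symbols are both unseen with probability $(1-p_s-p_{s'})^n$. This gives (1).

For $x+y\le1$ we have $K=xyE(x)E(y)[1-(1-r(x)r(y))^n]$, so

$$0\le ng(x)g(y)-K(x,y)\le n^2x^3y^3(1-x)^{n-2}(1-y)^{n-2}.$$

For fixed $j\ge1$, $\sum_sp_s^je^{-(n-2)p_s}=O(n^{1-j})$. Hence the errors above sum to $O(n^{-2})$, as do the diagonal terms $ng(p_s)^2$. The inequality $|e^{-nx}-(1-x)^n|\le nx^2e^{-nx}$ then gives the exponential form. ∎

### B. Proof of Theorem 2

#### 1) Relaxation

First let $m<\infty$. Let $\Omega_m$ consist of the probability vectors in $\mathbb R^m$, together with the nonnegative vectors of mass below one that have at most $m-1$ atoms. This set is compact. Let $p$ maximize $V$ over $\Omega_m$.

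We show that $p$ is a probability vector of form (U) or (D). This suffices, since every maximizer of the original problem then also maximizes $V$ over $\Omega_m$.

The maximum is positive, so $p$ has an atom and no atom equals $1$. We use four necessary conditions.

- (O1) $G'$ takes a common value $\lambda$ at all atoms, since mass can be moved between them.
- (O2) If two atoms equal $x$, then $G''(x)\le0$. Indeed, replacing them by $x\pm\epsilon$ changes $V$ by $G''(x)\epsilon^2+O(\epsilon^4)$.
- (O3) Every contribution is nonnegative, since any atom can be deleted.
- (O4) If there are fewer than $m$ atoms, then $\lambda\ge0$, since any atom can be shrunk. If the mass is below one, then $\lambda=0$.

#### 2) The case $\lambda\le0$

By (O3) and Lemma 2(c), all atoms exceed $\frac2{n-1}$. In particular $T\le2e^{-2}$. Suppose there are at least two atoms, and let $q\ge x$ be the two largest.

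We claim that $x<7/n$. Otherwise, deleting both atoms costs at most $2\varphi(7/n)<0.09/n^2$. Inserting an atom $t=2/n$ afterwards gains, by Lemma 1(a), at least

$$\varphi(t)\Big[1-E-\frac{2T}{1-t}\Big]\ge\frac4{n^2}\cdot\frac18\Big[1-e^{-2}-\frac{30}7e^{-2}\Big]>\frac{0.14}{n^2}.$$

The new vector lies in $\Omega_m$, which is a contradiction.

Next we show that all atoms except possibly $q$ are equal. If $x\le t_1$, this follows from (O1) and Lemma 3(a). So let $t_1<x<7/n<\frac14$. Lemmas 2(a) and 3(b) give

$$|\varphi'(q)|\ge|\lambda|\ge|\varphi'(x)|/6.$$

The function $|\varphi'|$ is log-concave on $[t_1,1)$. Comparing with the endpoints of $[t_1,\frac14]$,

$$|\varphi'(x)|\ge\min\Big\{\frac{3e^{-3}}{n+2},\ \frac{n-6}{16}\Big(\frac34\Big)^{n-1}\Big\}>6\cdot\frac{n-4}9\Big(\frac23\Big)^{n-1}=6\,|\varphi'(\tfrac13)|.$$

Since $|\varphi'|$ decreases on $[\frac13,1)$, we conclude that $q<\frac13$.

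By Lemma 3(a,c), there is $t_*\le\frac13$ with $G''<0$ on $[t_0,t_*)$ and $G''>0$ on $(t_*,\frac13]$. By (O1), all atoms up to $t_*$ are equal. By (O1) and (O2), at most one atom exceeds $t_*$. This proves that all atoms except possibly $q$ are equal.

If $\lambda<0$, then (O4) shows that $p$ is a probability vector with $m$ atoms. It has form (U) or (D), and $m<(n-1)/2$.

If $\lambda=0$, Lemma 2(a) puts all atoms below $t_1$, and Lemma 3(a) makes them all equal. Thus $p$ has form (U), provided its mass is one.

#### 3) The mass is one

Suppose the mass is below one. Then $\lambda=0$, so $p$ consists of $k\le m-1$ atoms equal to some $y\in(\frac2{n-1},t_1)$. Put $q=1-ky>0$.

If $q\ge y$, insert an atom $q$. By Lemma 1(a) and (3), this gains at least

$$A(q)-4e^{-2}(1-q)g(q)\ge(1-5e^{-2})\varphi(q)>0.$$

If $q<y$, then $k<1/y<k+1$. We have

$$f(y)\ge(1-e^{-2})\varphi(y)>4e^{-2}g(y)\ge2K(y,y)/y.$$

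So $W_j(y)$ increases in the real variable $j\in[0,1/y]$, and $V(p)<U(y)$. Since $k$ is an integer below $(n-1)/2$, we have $k+1\le n/2$. Lemma 4(b) now gives $U(y)<U(\frac1{k+1})$.

Both cases contradict the maximality of $p$.

#### 4) The case $\lambda>0$: at most one light atom

Now the mass is one, and all atoms are below $t_1$ by Lemma 2(a). Suppose $p$ is not uniform, and let $x$ be its smallest atom. Lemma 3(a) forces $x<t_0$.

Regard $\psi=\chi-\lambda\omega$ as a function of $r$. It has the sign of $G'-\lambda$ and vanishes at $r(x)$. There is a larger atom, so $\psi$ either has a second zero in $(r(x),r(t_0)]$ or is positive at $r(t_0)$.

By Lemma 3(d), in both cases $\psi'(r(x))>0$ and $\psi<0$ on $(0,r(x))$. Together with Lemma 3(a), concavity also shows that $G'=\lambda$ has only one solution in $(x,t_1]$. Since $G''(x)>0$, (O2) shows that $x$ is not repeated. Thus

$$p=(x,y,\dots,y),\qquad x+ky=1,\qquad x<y<t_1,\qquad G'<\lambda\text{ on }(0,x).\tag{5}$$

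We need two lower bounds. The first is $y>1/n$. If $y\le1/n$, convexity gives $(1-y)^{-n}-1\le1.8ny$. Also $(k-1)y\ge1-2y$. By Lemma 1(a),

$$C(y)\le A(y)-2ny^3(1-2y)^n\le ny^3E^2\big[1.8-2(1-r^2)^n\big]<0,$$

contrary to (O3). The same argument applies when $p$ is uniform, which gives the bound $k<n$ in (U).

The second is $x>\frac1{16n}$. From (O3), $A(x)\le nx^3$ and Lemma 1(a), we obtain

$$x\ge2(1-x)\,y\,(1-x-y)^{n-1}.$$

If $x\le\frac1{16n}$, then $(1-x-y)^{n-1}\ge0.93e^{-3}$. The display then gives $x>0.09/n$, a contradiction.

#### 5) The case $\lambda>0$: removing the light atom

We show that spreading $x$ over the other $k$ atoms increases $V$. First we prove

$$x\lambda-C(x)\ge0.042\,x^2.\tag{6}$$

If $x\le1/n$, then $(n-1)r\le1$ and $(1-E)/E\le1.8$. Lemma 2(b) and (O3) give

$$x\lambda-C(x)\ge x^2Er\,((n+1)E-1)\ge0.94\,x^2\cdot nx(1-x)^{2n}\ge0.05\,x^2.$$

The last step uses log-concavity of $x(1-x)^{2n}$ on $[\frac1{16n},\frac1n]$.

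If $x>1/n$, put $t=1/n$. By (5) and Lemma 1(b),

$$x\lambda-G(x)\ge t\lambda-G(t)\ge tG'(t)-G(t)\ge tf'(t)-f(t).$$

The last expression equals

$$\frac1{n^2}\Big[\Big(1+\frac2n\Big)\Big(1-\frac2n\Big)^{n-1}-\frac1n\Big(1-\frac1n\Big)^{n-1}\Big]\ge\frac{0.13}{n^2},$$

because $(1-2/n)^{n-1}\ge0.135$. Since $x<t_0$, this is at least $0.0424(1+4/n)x^2$. Subtracting $K(x,x)\le ng(x)^2\le0.141x^2/n$ proves (6).

Now $V(p)=W_k(y)+C(x)$. Lemma 1(c) and (3) give

$$W_k'(y)/k=\lambda+2K_1(y,x)\ge\lambda-0.045\,xy.$$

Also $1/k-y=x/k$, and $1/n<y<1/k<t_1/(1-t_0)<3/n\le0.1$. Taylor's formula with Lemma 4(a) yields

$$U(1/k)-V(p)\ge x\lambda-C(x)-0.045x^2y-\frac{0.35x^2}k\ge(0.042-0.0395)\,x^2>0.$$

This contradiction shows that $p$ is uniform, and completes the proof for finite $m$.

#### 6) Infinite alphabets

The values of $V$ on finite truncations of a vector converge to its value on that vector. So $V^*(n,\infty)=\sup_mV^*(n,m)$, which equals $V^*(n,n)$ by the finite case. A maximizer with finite support is therefore of form (U).

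Suppose a maximizer has infinite support, and let $p_1$ be its largest atom. By Lemma 1(a), a sufficiently small atom $x$ has

$$C(x)\le nx^3-2K(x,p_1)<0.$$

Deleting it and truncating gives a point of some $\Omega_m$ with value above $V^*(n,\infty)$. This is impossible. ∎

### C. Proof of Theorem 3

#### 1) The limiting problem

We have $\partial_cF=bce^{-c}R$. For $b\le\frac12$ and $c\ge2$,

$$\partial_cR=-(1-2b\gamma)-2b(c-2)^2ce^{-c}-2(c-2)e^{-c}<-0.45.$$

Also $R(b,2)>0>R(b,3)$, and $\partial_bR>0$ for $c>2$. Thus $c(b)$ is smooth and increasing, and it is the nondegenerate maximizer of $F(b,\cdot)$ on $[2,\infty)$. The increasing function $bc(b)$ equals $1$ at $b=b_1$.

The function $e^{2c}u'(c)=2c^2-1-(c-1)e^c$ vanishes at $0$ and has derivative $c(4-e^c)$. So $u$ is unimodal, with a nondegenerate maximum at $c_2$.

On $[0,b_1]$ we have $\alpha'=\gamma(1-e^{-c}-2b\gamma)>0$. Hence $\alpha$ is nondecreasing, Lipschitz, and of order $\min(b,1)$. Moreover,

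$$\alpha(b)=\max_{2\le c\le1/b}F(b,c)\quad(b\le\tfrac12),\qquad u(1/b)\le\alpha(b)\quad(b>0).\tag{7}$$

#### 2) Comparison with finite $n$

Put $F_n(b,c)=bn^2f(c/n)-b^2n^3K(c/n,c/n)$, so that $nW_k(c/n)=F_n(k/n,c)$. Expanding in $1/n$ shows that $(F_n-F)/b=O(1/n)$ on $[0,1]\times[1,9]$, and the same holds for its derivatives.

Let $b=(m-1)/n$. By Lemma 1(a) and (3),

$$|nD_m(c/n)-F_n(b,c)|\le ng(q),\qquad q=1-bc.\tag{8}$$

For $c\le7$ the right side is $O(b/n)$. Indeed, either $b\ge1/14$ and $g=O(n^{-2})$, or $q\ge\frac12$ and $g(q)$ is exponentially small.

A maximizer of form (D) therefore satisfies $nV\le\alpha(b)+O(b/n)$, by (7). A maximizer of form (U) satisfies $nV=u(n/k)+O(1/n)\le\alpha(b)+O(1/n)$, and in that case $b\ge\frac17-\frac1n$.

For the lower bound, use (8) with $c=c(b)$ when $b<b_1$. When $b\ge b_1$, use the uniform distribution on $\min(m,\lfloor b_2n\rfloor)$ symbols. ∎

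### D. Proof of Theorem 4

#### 1) The two candidates

For large $n$, the function $c\mapsto F_n(1/c,c)$ is unimodal on $[1,9]$, with maximum at $c_2+O(1/n)$. So a maximizer of form (U) has $k=m$ if $m\le b_2n-C_0$, and $k=b_2n+O(1)$ otherwise. It remains to decide which form occurs.

Likewise, $F_n(b,\cdot)$ has a unique maximizer $c_n(b)=c(b)+O(1/n)$ on $[2,9]$. Write $\Phi_n(b)$ for the maximum. Put $\beta=m/n$ and $\Delta=b_1-\beta$. For $|\Delta|\le\delta$, with $\delta$ a small constant,

$$1/\beta-c_n(\beta)=(c_1^2+c'(b_1))\Delta+O(\Delta^2+1/n),$$

$$\Phi_n(\beta)-\Phi_n(\beta-1/n)=\mu/n+O(|\Delta|/n+n^{-2}).$$

Expanding $F_n(\beta,\cdot)$ at its maximizer and using $b=\beta-1/n$, we get

$$\Phi_n(b)-nU(1/m)=a\Delta^2-\frac\mu n+O\big(|\Delta|^3+|\Delta|/n+n^{-2}\big).\tag{9}$$

#### 2) When the heavy atom wins

Suppose $\Delta\ge\kappa n^{-1/2}+C_0/n$. Taking $c=c_n(b)$ in (8) gives $q=\Omega(n^{-1/2})$, so $nD_m(c/n)=\Phi_n(b)+o(n^{-2})$.

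A maximizer of form (U) would require $k=m$ and $\beta>1/7$. If $\Delta\le\delta$, (9) excludes it once $C_0$ is large. If $\Delta>\delta$, it is excluded because $\alpha(\beta)-u(1/\beta)$ is bounded below by a positive constant. So every maximizer has form (D).

#### 3) When the heavy atom cannot win

Suppose a maximizer has form (D), and put $c=ny$. The proof of Theorem 2 gives $\lambda<0$, and Lemma 3(a) gives $q>t_1$. By Lemma 1(c),

$$n\lambda=\partial_cF_n(b,c)/b-2nK_1(y,q)=ce^{-c}R(b,c)+O(1/n).\tag{10}$$

Hence $c\ge c(b)-O(1/n)$. Since $c<1/\beta$, it follows that $\Delta\ge-O(1/n)$.

We claim that $nq>2\log n$. Otherwise $\beta\ge1/8$ and $c=1/\beta+O(\log n/n)$, so

$$nV=u(1/\beta)+O(\log n/n).$$

On $[1/8,b_1]$, the difference $\alpha(\beta)-u(1/\beta)$ is of order $\Delta^2$. Theorem 3 therefore gives $|\Delta|=O(\sqrt{\log n/n})$. Thus $\partial_cF_n(b,\cdot)=O(\sqrt{\log n/n})$ between $c$ and $1/\beta$, and

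$$F_n(b,c)=nU(1/m)-(\mu+o(1))/n.$$

By (10), $\lambda=o(1/n)$. Lemma 2(a) then gives $ng(q)\le3|\varphi'(q)|=o(1/n)$. Now (8) shows $V<U(1/m)$, a contradiction. This proves the claim.

Since $nq>2\log n$, we have $ng(q)=o(n^{-2})$, and $n\lambda=o(1/n)$ by Lemma 2(a). Equation (10) gives $c=c(b)+O(1/n)$, which yields the stated values of $y$ and $q$.

Finally, (8) gives

$$nU(1/m)\le nV\le\Phi_n(b)+o(n^{-2}).$$

By (9), this forces $\Delta\ge\kappa n^{-1/2}-O(1/n)$. Hence form (D) is impossible when $m\ge m_1+C_0$. ∎

## V. Conclusion

For $n\ge30$, the maximal variance of the missing mass is given exactly by a comparison of two one-parameter families. As the alphabet grows, the maximizer first loses its heavy atom and later stops using new symbols. Our estimates do not determine the exact maximizers for $2\le n\le29$. The analogous problem for the mass of symbols seen a fixed positive number of times is also left open.
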